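# How Many Inner Products Does It Take to Beat Polyak Momentum on Average?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scieur and Pedregosa showed that Polyak momentum has the optimal asymptotic average-case rate on random quadratics, among first-order methods with predetermined coefficients. We determine how much adaptivity this result tolerates. We consider methods that stay in the span of the gradients and choose their coefficients from $k$ exact inner products, with a Gaussian initial error. If the $d$ eigenvalues have a positive joint density on $[\ell,L]^d$, Polyak's rate remains optimal for every $k<d$, and it can be beaten with $k=d$. If this density is also bounded above and below, each inner product below the threshold improves the error after $t$ gradients by a factor $t$, up to logarithms. For independent eigenvalues we prove a non-asymptotic bound: up to a constant factor, $k$ inner products are worth no more than deleting mass $24k/d$ from the spectral density.

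## 1. Introduction

Average-case analysis measures an algorithm by its expected error over a distribution of problems. For quadratics, Scieur & Pedregosa (2020) proved a universality theorem. If the expected spectral density is positive on its support $[\ell,L]$, the best asymptotic rate is that of Polyak momentum (Polyak, 1964), whatever the shape of the density.

Their theorem compares methods whose coefficients are fixed before the problem is drawn. Some restriction is needed, since conjugate gradient solves a $d$-dimensional problem exactly using $2d$ inner products. Many methods lie between these extremes: they monitor a few gradient norms, do occasional line searches, or estimate some eigenvalues and then retune. The number of inner products is a natural measure of their adaptivity, and it is a real cost on parallel machines.

A single exact inner product carries infinitely many bits about the spectrum, and each one can be designed using the previous ones. It is therefore not clear that universality survives even a few of them.

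**Contributions.** We locate the exact point at which it fails. All results concern methods that stay in the span of the gradients, in exact arithmetic, with an isotropic Gaussian initial error. Let $\rho=(\sqrt L-\sqrt\ell)/(\sqrt L+\sqrt\ell)$.

> **Main result 1 (informal).** Suppose the eigenvalues have a positive joint density on $[\ell,L]^d$. Then **no method with fewer than $d$ inner products** has a better asymptotic expected rate than Polyak momentum, while **$d$ inner products suffice** to beat it. See Theorem 3.1.

> **Main result 2 (informal).** If this density is bounded above and below and $k<d$, the best expected squared error with $t$ gradients and $k$ inner products is $t^{-k}\rho^{2t}$, up to a factor $O(\log^k t)$. See Theorem 3.2.

> **Main result 3 (informal).** Suppose the eigenvalues are independent, with any common density. For all $t,k,d$, the error is at least $1/8$ of the optimal non-adaptive error after the most favorable deletion of spectral mass $24k/d$. See Theorem 3.3.

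The third result is useful when $t$ is much smaller than $d$. For power-law spectra, it gives a tradeoff between gradients and inner products that is tight up to constants in an explicit range (Theorem 4.1).

**Paper organization.** §2 defines the model, §3 states the results, and §4 applies them to power laws. §5 outlines the proofs, which are given in §6 and §7.

### 1.1. Related work

The closest results are for $k=0$. Pedregosa & Scieur (2020) constructed the optimal predetermined method for a given spectral density, and Scieur & Pedregosa (2020) found its limit. Arjevani & Shamir (2016) proved dimension-independent worst-case bounds for predetermined methods. They explicitly leave aside conjugate gradient and other adaptive schemes.

Oracle lower bounds make inner products free (Nemirovsky & Yudin, 1983; Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). They cover algorithms that leave the span of the gradients, which we do not. However, they cannot apply beyond $t=d$, and they do not distinguish methods by their use of inner products. We know of no published average-case bound that interpolates between these two lines of work.

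Golub & Kent (1989) tune Chebyshev iteration from computed moments. Goujaud et al. (2022) exploit a *known* spectral gap, whereas our methods must pay to find one. The upper bound in Theorem 4.1 uses the deflation argument of Axelsson & Lindskog (1986).

Counting unknowns does not prove our lower bounds. Indeed, $O(\log d)$ adaptive continuous measurements can locate a vector of $\mathbb R^d$ to any precision (Krieg et al., 2024). Our proofs use the linearity of inner products in the spectral weights.

**Notation.** Vectors and matrices are in boldface. We write $I=[\ell,L]$ with $0<\ell<L$, and $\kappa=L/\ell$. The set of real polynomials of degree at most $t$ with $P(0)=1$ is $\mathcal P_t$. The log-uniform probability measure on $I$ is $\mathrm dm=\mathrm d\lambda/(\lambda\log\kappa)$.

## 2. Average-Case Analysis with Inner Products

### 2.1. Setting

We minimize
$$f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top\boldsymbol H(\boldsymbol x-\boldsymbol x^\star)$$
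over $\mathbb R^d$, starting from $\boldsymbol x_0=\boldsymbol 0$. The matrix $\boldsymbol H$ is random, symmetric and positive definite. The initial error $\boldsymbol e_0=\boldsymbol x_0-\boldsymbol x^\star$ has law $\mathcal N(\boldsymbol 0,\boldsymbol I/d)$ and is independent of $\boldsymbol H$.

List the eigenvalues $\lambda_1,\dots,\lambda_d$ in uniformly random order, with orthonormal eigenvectors $\boldsymbol u_i$. The *weights* $w_i=d\langle\boldsymbol u_i,\boldsymbol e_0\rangle^2$ are i.i.d. $\chi^2_1$ and independent of the eigenvalues. For any polynomial $\varphi$,
$$d\,\langle\boldsymbol e_0,\varphi(\boldsymbol H)\boldsymbol e_0\rangle=\sum_{i=1}^dw_i\varphi(\lambda_i).\tag{1}$$

### 2.2. Methods with $k$ inner products

After $t$ gradient evaluations, a method that stays in the span of its gradients has access to $\operatorname{span}\{\boldsymbol H\boldsymbol e_0,\dots,\boldsymbol H^t\boldsymbol e_0\}$. Up to the factor $d$, an inner product of two such vectors has the form (1). So does a value $f(\boldsymbol x)-f(\boldsymbol x^\star)$ at an iterate.

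**Definition 1.** A *$(t,k)$-method* makes at most $k$ successive queries. A query is a real polynomial $\varphi$, and its answer is (1). The method then returns $\boldsymbol x_t=\boldsymbol x^\star+P(\boldsymbol H)\boldsymbol e_0$ with $P\in\mathcal P_t$. Each query, and $P$, is a Borel function of the earlier answers and an independent random seed. We set
$$\mathcal E_t(k)=\inf_{(t,k)\text{-methods}}\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2 .$$

The method may depend on $t$ and on the law of $\boldsymbol H$. Memory, scalar computation and the degrees of the queries are unrestricted. All our upper bounds use only actual inner products within the span of $t$ gradients. We count scalars, so several inner products computed in one synchronization are counted separately.

### 2.3. The rate of Polyak momentum

Define
$$\rho(x)=\frac{\sqrt x-1}{\sqrt x+1}=\tanh\left(\tfrac14\log x\right),\qquad\rho=\rho(\kappa).$$
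For spectra in $I$, the squared error of Polyak momentum is at most $\rho^{2t}$ times a polynomial in $t$. The Chebyshev polynomial in $\mathcal P_t$ is bounded by $2\rho^t$ on $I$, so
$$\mathcal E_t(k)\le\mathcal E_t(0)\le4\rho^{2t}.\tag{2}$$
The rate theorem of Scieur and Pedregosa says that $\mathcal E_t(0)^{1/t}\to\rho^2$ when the expected spectral density is positive on $I$.

## 3. Optimality of Polyak Momentum among Adaptive Methods

**Theorem 3.1 (threshold).** *Fix $d$, and suppose the spectrum of $\boldsymbol H$ lies in $I$.*

*(a) If $(\lambda_1,\dots,\lambda_d)$ has a density that is positive almost everywhere on $I^d$, then for every $k\le d-1$,*
$$\lim_{t\to\infty}\mathcal E_t(k)^{1/t}=\rho^2 .$$

*(b) For every law of $\boldsymbol H$,*
$$\limsup_{t\to\infty}\mathcal E_t(d)^{1/t}\le\rho^2e^{-c/d^2},$$
*where $c>0$ depends only on $\kappa$.*

Part (a) covers independent eigenvalues with a positive density, as well as the Jacobi random matrix ensembles rescaled to $I$. An assumption on the joint law is needed. If $\boldsymbol H=\lambda\boldsymbol I$ with $\lambda$ uniform on $I$, the expected spectral density is positive, yet two inner products solve the problem.

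**Theorem 3.2 (value of one inner product).** *Suppose $(\lambda_1,\dots,\lambda_d)$ has a density on $I^d$ that is bounded above and below by positive constants, and let $k\le d-1$. There are $c,C>0$, independent of $t$, such that for all $t\ge2$,*
$$c\,t^{-k}\rho^{2t}\le\mathcal E_t(k)\le C\Big(\frac{\log t}{t}\Big)^k\rho^{2t}.$$

These constants depend on $d$ and $k$. For a bound with absolute constants, define the *trimmed optimal error* of a probability measure $\mu$:
$$\mathcal K_t(\mu,\delta)=\inf\Big\{\int_{\mathbb R\setminus S}P^2\,\mathrm d\mu\;:\;P\in\mathcal P_t,\ \mu(S)\le\delta\Big\}.$$
When $\mu$ is the expected spectral distribution, $\mathcal K_t(\mu,0)=\mathcal E_t(0)$ is the error of the optimal predetermined method.

**Theorem 3.3 (non-asymptotic bound).** *Suppose the eigenvalues are i.i.d. with an absolutely continuous law $\mu$ on $(0,\infty)$. For all $t,k,d$ and $\zeta\in(0,1)$,*
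$$\mathcal E_t(k)\ge(1-\zeta)^3\,\mathcal K_t\Big(\mu,\frac{3k}{\zeta^3d}\Big).$$
*In particular, $\mathcal E_t(k)\ge\frac18\mathcal K_t(\mu,24k/d)$.*

**Corollary 3.4.** *If in addition $\mu\ge\alpha m$ for some $\alpha>0$, and $\delta=24k/(\alpha d)<1$, then for all $t$,*
$$\mathcal E_t(k)\ge\frac{\pi\alpha}{8\log\kappa}\,\rho\big(\kappa^{1-\delta}\big)^{2t+1}.$$

Thus, for fixed $\alpha$, using $k$ inner products can at best replace the condition number $\kappa$ by $\kappa^{1-O(k/d)}$.

## 4. An Example: Power-Law Spectra

Fix $a>0$. Let the eigenvalues be i.i.d. with $\mu((\lambda,\infty))=\lambda^{-1/a}$ for $\lambda\ge1$, so that the $i$-th largest is of order $(d/i)^a$. Let $N(\varepsilon,k)$ be the least $t$ with $\mathcal E_t(k)\le\varepsilon$.

**Theorem 4.1.** *There are $c,C>0$, depending only on $a$, such that for $\varepsilon\le c$ and $1\le k\le cd$,*
$$N(\varepsilon,k)\ge c\,(d/k)^{a/2}\log(1/\varepsilon).$$
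*If also $k\ge C\log(1/\varepsilon)$, then*
$$N(\varepsilon,k)\le C\big(k+(d/k)^{a/2}\log(1/\varepsilon)\big).$$

Put $k_*=(d^{a/2}\log(1/\varepsilon))^{2/(a+2)}$, and suppose $\log(1/\varepsilon)$ is at most a sufficiently small multiple of $d$. The two bounds then match for $C\log(1/\varepsilon)\le k\le k_*$. In particular, $O(k_*)$ gradients suffice, and any method using $O(k_*)$ gradients needs $\Omega(k_*)$ inner products. At that speed, the number of inner products must be proportional to the number of iterations, as it is in conjugate gradient. The proof is in Appendix A.

## 5. Proof sketch

The lower bounds rest on one observation. The effect of an eigenvalue on $k$ answers can be cancelled by adjusting the weights of $k$ other eigenvalues. The method cannot exclude the locations at which such an eigenvalue could be hidden, so its polynomial must be small there.

In fixed dimension (§7.2), we choose the $k$ other eigenvalues by Gaussian elimination with partial pivoting. At a cost of order $\varepsilon^k$ in probability, they can hide a further eigenvalue anywhere outside a set of measure $k\varepsilon$. Deleting such a set changes the rate by only $O(\varepsilon)$ (Lemma 6.1). Taking $\varepsilon$ of order $1/t$ gives the factor $t^{-k}$.

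In high dimension (§7.4), we write the weights as mixtures of exponential variables. Given the answers, these variables have a log-concave law on a polyhedron of dimension $d-k$. An inequality for this polyhedron shows that removing one eigenvalue barely changes the law of the answers when $k\ll d$.

For the upper bounds (§7.3), each inner product tests a polynomial designed for a gap in one interval. The intervals are disjoint, so one eigenvalue can spoil only one test.

## 6. Two results on residual polynomials

We use the parametrization
$$\lambda(z)=\Delta(1-\rho z)(1-\rho/z),\qquad\Delta=\tfrac14(\sqrt L+\sqrt\ell)^2 .$$
The map $\theta\mapsto\lambda(e^{\mathrm i\theta})$ is increasing from $[0,\pi]$ onto $I$. Moreover, $\lambda(\rho)=0$ and $\Delta(1-\rho)^2=\ell$.

### 6.1. Deleting a small set

The next proof combines Pólya's device of closing the gaps of a set, applied here on a logarithmic scale, with Szegő's Hardy-space bound.

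**Lemma 6.1.** *Let $\beta\ge1$, and let $S\subset I$ satisfy $\int_S\mathrm d\lambda/\lambda\le\gamma<\log\kappa$. For every $P\in\mathcal P_t$,*
$$\int_{I\setminus S}P^2\lambda^{-\beta}\,\mathrm d\lambda\ge\pi(4e^\gamma\ell)^{1-\beta}\rho(\kappa e^{-\gamma})^{2t+1}.$$

*Proof.* First suppose $S=\emptyset$ and $\gamma=0$. The function
$$g(z)=z^tP(\lambda(z))\,(1-z^2)^{1/2}(1-\rho z)^{-\beta}$$
is bounded and analytic in the unit disc. On the circle, $|\mathrm d\lambda/\mathrm d\theta|=\Delta\rho|1-z^2|$. Using $\|g\|_{H^2}^2\ge(1-\rho^2)|g(\rho)|^2$, we get
$$\int_IP^2\lambda^{-\beta}\mathrm d\lambda=\pi\Delta^{1-\beta}\rho\,\|g\|_{H^2}^2\ge\pi\big[\Delta(1-\rho^2)^2\big]^{1-\beta}\rho^{2t+1}.$$
The bracket equals $\ell(1+\rho)^2\le4\ell$, which proves this case.

In general, enlarge $S$ so that $\int_S\mathrm d\lambda/\lambda=\gamma$. Write $P=\prod_{j\le t}(1-u_j\lambda)$ with $u_j\in\mathbb C$. Projecting each $u_j$ onto $[1/L,1/\ell]$ does not increase $|P|$ on $I$. We may therefore assume $P=\prod_j(1-\lambda/z_j)$ with $z_j\in I$. Define
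$$\tau(\lambda)=L\exp\Big(-\int_{[\lambda,L]\setminus S}\frac{\mathrm dx}x\Big),\qquad\widetilde P(x)=\prod_j\Big(1-\frac x{\tau(z_j)}\Big).$$
The ratio $\tau(\lambda)/\tau(z_j)$ lies between $1$ and $\lambda/z_j$, so $|\widetilde P(\tau(\lambda))|\le|P(\lambda)|$. Also $\tau(\lambda)\ge\lambda$, and $\tau$ sends $\mathrm d\lambda/\lambda$ on $I\setminus S$ to $\mathrm dx/x$ on $[e^\gamma\ell,L]$. Hence the integral is at least $\int_{e^\gamma\ell}^L\widetilde P^2x^{-\beta}\mathrm dx$. Apply the first case on this interval. ∎

Taking $\beta=1$ and using the concavity of $\tanh$ on $[0,\infty)$, we obtain for $0\le\delta<1$
$$\mathcal K_t(m,\delta)\ge\frac\pi{\log\kappa}\,\rho(\kappa^{1-\delta})^{2t+1}\ge\frac\pi{\log\kappa}\big((1-\delta)\rho\big)^{2t+1}.\tag{3}$$

### 6.2. Exploiting a gap

For integers $s\ge4$ and $1\le j\le s/4$, let $\Gamma_j=(4\pi(j-1)/s,\,4\pi j/s)$. Let $J_j\subset I$ be its image under $\theta\mapsto\lambda(e^{\mathrm i\theta})$. The intervals $J_j$ are disjoint.

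**Lemma 6.2.** *There are $c_0,C_0,s_0>0$, depending only on $\kappa$, such that for all $s\ge s_0$, $1\le j\le s/4$ and $t\ge0$, some $P\in\mathcal P_t$ satisfies*
$$|P|\le C_0\ \text{ on } I,\qquad|P|\le C_0\,\rho^te^{-c_0t/s^2}\ \text{ on } I\setminus J_j .$$

*Proof.* Take $s_0=\max\{4,1/(4\log(1/\rho))\}$. We may assume $\rho^{t/2}\le1/4$, since otherwise $P=1$ works with a large enough $C_0$.

We use Selberg's minorant (Montgomery, 1994, Chapter 1). For an arc $\Gamma$ of length $2\pi x$, there is a real trigonometric polynomial $W\le\mathbf 1_\Gamma$ of degree less than $s$ with mean $x-1/s$. For $\Gamma_j$, the mean is $1/s$, and the mean of $|W|$ is at most $3/s$. Put
$$V(\theta)=|1-\rho e^{\mathrm i\theta}|^2\big(W(\theta)+W(-\theta)\big),\qquad h(z)=\widehat V(0)+2\sum_{r=1}^s\widehat V(r)z^r .$$
The polynomial $h$ has real coefficients and three properties.

- Since $|\widehat V(r)|\le24/s$, we have $|h|\le72$ on the closed unit disc.
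- For $\theta\in[0,\pi]\setminus\Gamma_j$, we have $\operatorname{Re}h(e^{\mathrm i\theta})=V(\theta)\le0$.
- By the Poisson formula, $h(\rho)=2(1-\rho^2)/s$.

Let $n=\lfloor t/(600s)\rfloor$ and $G=\sum_{r=0}^{600n}(nh)^r/r!$, so that $\deg G\le t$. On the closed disc,
$$|G|\le e^{72n}\le\rho^{-t/2},\qquad|G-e^{nh}|\le\sum_{r>600n}(72en/r)^r\le\sum_{r\ge1}3^{-r}=\tfrac12 .$$
The identity $p(\lambda(z))=z^{-t}G(z)+z^tG(1/z)$ defines a real polynomial $p$ of degree at most $t$. It satisfies $|p|\le2\rho^{-t/2}$ on $I$ and $|p|\le3$ on $I\setminus J_j$.

The maximum principle for $z^tG(1/z)$ gives $|\rho^tG(1/\rho)|\le\rho^{-t/2}\le\rho^{-t}/4$. Since $G(\rho)\ge e^{nh(\rho)}/2$, it follows that
$$p(0)\ge\tfrac14\rho^{-t}e^{nh(\rho)}.$$
Finally, $nh(\rho)\ge c_0t/s^2-1/2$ with $c_0=(1-\rho^2)/300$. Take $P=p/p(0)$. ∎

## 7. Proofs of the main results

### 7.1. The law of the answers

For lower bounds we condition on the seed, so the method is deterministic. We may assume it makes exactly $k$ queries $\varphi_1,\dots,\varphi_k$, and that these are linearly independent for every sequence of answers $\boldsymbol y\in\mathbb R^k$. Indeed, the answer to a dependent query is already known, so that query can be replaced by the first monomial outside the current span. We write $P_{\boldsymbol y}$ for the output polynomial.

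Let $\boldsymbol A$ be a $k\times n$ matrix of rank $k$. Let $\omega_{\boldsymbol A,\boldsymbol y}$ be Lebesgue measure on the affine space $\{\boldsymbol v:\boldsymbol A\boldsymbol v=\boldsymbol y\}$, divided by $\det(\boldsymbol A\boldsymbol A^\top)^{1/2}$. Linear changes of variables give two facts.

- **(F1)** If the columns indexed by $B$ form an invertible matrix $\boldsymbol A_B$, then $\omega_{\boldsymbol A,\boldsymbol y}$ is Lebesgue measure in the coordinates outside $B$, divided by $|\det\boldsymbol A_B|$.
- **(F2)** If $\boldsymbol A'$ is $\boldsymbol A$ with an independent row appended, then $\omega_{\boldsymbol A,\boldsymbol y}=\int\omega_{\boldsymbol A',(\boldsymbol y,y')}\,\mathrm dy'$.

**Lemma 7.1.** *Let $n\ge k$. Suppose $\boldsymbol\lambda\in\mathbb R^n$ has a density, $\boldsymbol b\in(0,\infty)^n$ is random, and $\boldsymbol v$ is independent of $(\boldsymbol\lambda,\boldsymbol b)$ with density $p$. Run the method on the answers $\sum_{i\le n}b_iv_i\varphi_j(\lambda_i)$. Put*
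$$\boldsymbol A_{\boldsymbol y}=[b_i\varphi_j(\lambda_i)]_{j\le k,\,i\le n},$$
*where $\varphi_j$ is the query made after $y_1,\dots,y_{j-1}$. For each $\boldsymbol y$, all $k\times k$ minors of $\boldsymbol A_{\boldsymbol y}$ are almost surely nonzero. Given $(\boldsymbol\lambda,\boldsymbol b)$, the answers and $\boldsymbol v$ have joint law*
$$p(\boldsymbol v)\,\omega_{\boldsymbol A_{\boldsymbol y},\boldsymbol y}(\mathrm d\boldsymbol v)\,\mathrm d\boldsymbol y .$$

*Proof.* Fix $\boldsymbol y$. By independence of the queries, each $j\times j$ minor of the first $j$ rows is a product of $b_i$'s times a nonzero polynomial in $\boldsymbol\lambda$. It is therefore almost surely nonzero.

We prove the formula by induction on the number $j$ of answers, the case $j=0$ being trivial. By the induction hypothesis and Fubini's theorem, the first $j+1$ rows are independent almost surely along the actual run. Row $j+1$ is constant on the affine space determined by the first $j$ answers. So (F2) gives the formula for $j+1$. ∎

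### 7.2. Lower bounds in Theorems 3.1 and 3.2

**Proposition 7.2.** *Let $F$ be the joint density of the eigenvalues with respect to $m^{\otimes d}$. Let $k\le d-1$ and $0<\varepsilon<1/(k+1)$. Suppose $\eta>0$ satisfies $m^{\otimes d}\{F<\eta\}\le\varepsilon^{k+1}/2$. Then, for all $t$,*
$$\mathcal E_t(k)\ge\frac{c_k\,\eta\,\varepsilon^k}d\,\mathcal K_t\big(m,(k+1)\varepsilon\big),$$
*where $c_k>0$ depends only on $k$.*

*Proof.* Let $\chi$ be the $\chi_1^2$ density, and note that $\chi\ge1/5$ on $(0,1]$. Apply Lemma 7.1 with $\boldsymbol b=\boldsymbol 1$, and (F1) with $B=\{1,\dots,k\}$. The variables $(\boldsymbol\lambda,w_{k+1},\dots,w_d,\boldsymbol y)$ have density
$$\frac{F(\boldsymbol\lambda)\prod_{i=1}^d\chi(w_i)}{\big|\det[\varphi_j(\lambda_i)]_{j,i\le k}\big|}\tag{4}$$
with respect to $m^{\otimes d}$ times Lebesgue measure. Here $w_1,\dots,w_k$ are determined by $\boldsymbol A_{\boldsymbol y}\boldsymbol w=\boldsymbol y$.

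*Step 1: an auxiliary law.* We define a law $\mathbb Q$ on all these variables except $(\lambda_{k+1},w_{k+1})$. Let $\sigma_j=5^{-j}$. Draw $(\lambda_i,w_i)$ independently from $m\otimes\chi$ for $i\ge k+2$. Then, for $j=1,\dots,k$, do the following.

1. Take the query $\varphi_j$ determined by the previous answers. Let $\psi_j=\varphi_j-\sum_{r<j}c_{jr}\varphi_r$ be the combination that vanishes at $\lambda_1,\dots,\lambda_{j-1}$.
2. Let $U_j$ be the subset of $I\setminus\bigcup_{r<j}U_r$ of $m$-measure $\varepsilon$ on which $|\psi_j|$ is largest, breaking ties from the left.
3. Draw $\lambda_j$ from $m$ conditioned on $U_j$, and set $D_j=\psi_j(\lambda_j)$.
4. Draw $u_j$ uniformly from $[\sigma_j,2\sigma_j]$, and set
$$y_j=\sum_{r<j}c_{jr}y_r+\sum_{i\ge k+2}w_i\psi_j(\lambda_i)+D_ju_j .$$

Each $\psi_j$ is a nonzero polynomial, so $D_j\ne0$ almost surely. This makes the next combination $\psi_{j+1}$ well defined. On its support, $\mathbb Q$ has density
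$$\prod_{i\ge k+2}\chi(w_i)\prod_{j\le k}\frac1{\varepsilon\sigma_j|D_j|}.\tag{5}$$
By row elimination, the determinant in (4) equals $\prod_jD_j$.

*Step 2: hiding one more eigenvalue.* Let $S=\bigcup_jU_j$. Take any $\lambda_{k+1}\in I\setminus S$ and $w_{k+1}\in[\sigma_{k+1},2\sigma_{k+1}]$. The system $\boldsymbol A_{\boldsymbol y}\boldsymbol w=\boldsymbol y$ becomes
$$w_j=u_j-\sum_{i=j+1}^{k+1}w_i\,\frac{\psi_j(\lambda_i)}{D_j},\qquad j\le k .$$
For $j<i\le k+1$, the point $\lambda_i$ lies outside $U_1\cup\dots\cup U_j$. Hence $|\psi_j(\lambda_i)|\le|D_j|$. Since $\sum_{i>j}3\sigma_i\le3\sigma_j/4$, downward induction gives
$$w_j\in[\sigma_j/4,\,3\sigma_j]\subset(0,1].$$
On this region, (4) is therefore at least $5^{-(k+1)}\varepsilon^kF(\boldsymbol\lambda)\prod_{j\le k}\sigma_j$ times (5).

The squared error is at least $w_{k+1}P_{\boldsymbol y}(\lambda_{k+1})^2/d$. Integrating over $w_{k+1}$ gives
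$$\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2\ge\frac{2c_k\varepsilon^k}d\;\mathbb E_{\mathbb Q}\int_{I\setminus S}P_{\boldsymbol y}(\lambda_{k+1})^2F(\boldsymbol\lambda)\,\mathrm dm(\lambda_{k+1}),\tag{6}$$
where $2c_k=5^{-(k+1)}\sigma_{k+1}^2\prod_{j\le k}\sigma_j$.

*Step 3: small values of $F$.* Under $\mathbb Q$, the variables $(\lambda_i)_{i\ne k+1}$ have density at most $\varepsilon^{-k}$. So the random set $S'=\{\lambda_{k+1}:F(\boldsymbol\lambda)<\eta\}$ satisfies $\mathbb E_{\mathbb Q}\,m(S')\le\varepsilon/2$. With probability at least $1/2$, we have $m(S\cup S')\le(k+1)\varepsilon$. On that event, the integral in (6) is at least $\eta\,\mathcal K_t(m,(k+1)\varepsilon)$. ∎

**Proof of Theorem 3.1(a).** Fix $\varepsilon$. Since $F>0$ almost everywhere, a suitable $\eta$ exists, and it does not depend on $t$. Proposition 7.2 and (3) give
$$\liminf_{t\to\infty}\mathcal E_t(k)^{1/t}\ge(1-(k+1)\varepsilon)^2\rho^2 .$$
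Let $\varepsilon\to0$ and use (2). ∎

**Proof of the lower bound in Theorem 3.2.** Take $\eta=\inf F$ and $\varepsilon=1/(2(k+1)t)$. Apply Proposition 7.2 and (3), noting that $(1-1/(2t))^{2t+1}\ge1/8$. ∎

### 7.3. Upper bounds in Theorems 3.1 and 3.2

Let $s\ge\max\{s_0,4(k+1)\}$. For $j\le k+1$, let $P_j\in\mathcal P_{t-1}$ be the polynomial of Lemma 6.2 for $J_j$. Set
$$\boldsymbol x^{(j)}=\boldsymbol x^\star+P_j(\boldsymbol H)\boldsymbol e_0,\qquad\tau=C_0Lt\,\rho^{t-1}e^{-c_0(t-1)/s^2}.$$
All these points, and their gradients, are linear combinations of the same $t$ gradients.

The method computes $\|\nabla f(\boldsymbol x^{(j)})\|^2$ for $j=1,\dots,k$. It returns the first point whose gradient has norm at most $\tau$. If there is none, it returns a fallback point specified below. We use three facts.

- An accepted point is within distance $\tau/\ell$ of $\boldsymbol x^\star$.
- If $\|\boldsymbol e_0\|\le t$ and test $j$ fails, then $J_j$ contains an eigenvalue.
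- Every possible output has error $O(\|\boldsymbol e_0\|)$. By the Gaussian tail bound, the event $\|\boldsymbol e_0\|>t$ contributes $O(e^{-t^2/8})$ to the expected squared error.

**Proof of Theorem 3.1(b).** Take $k=d$ and $s=\lceil\max\{s_0,4(d+1)\}\rceil$, with fallback $\boldsymbol x^{(d+1)}$. Suppose $\|\boldsymbol e_0\|\le t$ and all $d$ tests fail. Then $J_1,\dots,J_d$ account for all $d$ eigenvalues, so $J_{d+1}$ contains none. The fallback is then within $\tau/L$ of $\boldsymbol x^\star$. Hence
$$\mathcal E_t(d)\le\tau^2/\ell^2+O(e^{-t^2/8}).$$
Take $t$-th roots and use $s=O(d)$. ∎

**Proof of the upper bound in Theorem 3.2.** By (2), it suffices to treat large $t$ and $k\ge1$. Use the Chebyshev iterate as fallback, and take
$$s=\Big\lfloor\sqrt{c_0(t-1)/((k+1)\log t)}\Big\rfloor .$$
Then $\tau^2=O(t^{-2k}\rho^{2t})$.

Since $\lambda(e^{\mathrm i\theta})-\ell=O(\theta^2)$, each of $J_1,\dots,J_k$ has length $O(s^{-2})$. These intervals are disjoint and the joint density is bounded. So all of them contain an eigenvalue with probability $O(s^{-2k})$. This event is independent of $\boldsymbol e_0$, and the fallback has squared error at most $4\rho^{2t}\|\boldsymbol e_0\|^2$. Therefore
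$$\mathcal E_t(k)=O\big((t^{-2k}+s^{-2k})\rho^{2t}\big)=O\big((\log t/t)^k\rho^{2t}\big).\qquad∎$$

### 7.4. Proof of Theorem 3.3

For $k=0$ the claim is immediate, and for $k\ge d$ its right-hand side is zero. So assume $1\le k<d$.

#### 7.4.1. A deletion inequality

Let $p(\boldsymbol v)=e^{-\sum_iv_i}\mathbf 1\{\boldsymbol v\ge0\}$, in any dimension. Let $\boldsymbol A$ be a $k\times d$ matrix whose $k\times k$ minors are all nonzero. Write $\boldsymbol A_i$ for column $i$, and $\boldsymbol A_{-i}$ for the matrix without it. For $\boldsymbol y\in\mathbb R^k$, define
$$p_1=\int p\,\mathrm d\omega_{\boldsymbol A,\boldsymbol y},\qquad p_{0,i}=\int p\,\mathrm d\omega_{\boldsymbol A_{-i},\boldsymbol y},\qquad p_{2,i}=\int v_i\,p\,\mathrm d\omega_{\boldsymbol A,\boldsymbol y}.$$

**Lemma 7.3.** *For every $\boldsymbol y$,*
$$\sum_{i=1}^d\sqrt{p_{0,i}\,p_{2,i}}\ge(d-k)\,p_1 .$$

The dilation argument below is related to the recurrence for multivariate splines of Micchelli (1980).

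*Proof.* Assume $p_1>0$. For $s\ge0$, let
$$h_i(s)=e^{-s}\int p\,\mathrm d\omega_{\boldsymbol A_{-i},\,\boldsymbol y-s\boldsymbol A_i}.$$
By (F1), with $B$ not containing $i$,
$$p_{0,i}=h_i(0),\qquad p_1=\int_0^\infty h_i(s)\,\mathrm ds,\qquad p_{2,i}=\int_0^\infty s\,h_i(s)\,\mathrm ds .$$
The function $h_i$ is a marginal of a log-concave function, so it is log-concave (Prékopa, 1973). It is upper semicontinuous by the reverse Fatou lemma, since $p$ is upper semicontinuous and $p\le e^{-\|\boldsymbol v\|_1}$.

Log-concavity gives $h_i(0)h_i(s+s')\le h_i(s)h_i(s')$. Integrating over $s,s'\ge0$ yields
$$p_{0,i}\,p_{2,i}\le p_1^2.\tag{7}$$

Now let $\boldsymbol V$ have law $p\,\omega_{\boldsymbol A,\boldsymbol y}/p_1$. Its mean $\boldsymbol M$ has coordinates $M_i=p_{2,i}/p_1$ and satisfies $\boldsymbol A\boldsymbol M=\boldsymbol y$. Within the affine space $\boldsymbol A\boldsymbol v=\boldsymbol y$, the dilation $\boldsymbol v\mapsto\varepsilon\boldsymbol M+(1-\varepsilon)\boldsymbol v$ maps $\{\boldsymbol v\ge0\}$ onto $\{\boldsymbol v\ge\varepsilon\boldsymbol M\}$. Hence, as $\varepsilon\downarrow0$,
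$$\mathbb P(\boldsymbol V\ge\varepsilon\boldsymbol M)=(1-\varepsilon)^{d-k}\,\mathbb E\,e^{\varepsilon\sum_i(V_i-M_i)}=1-(d-k)\varepsilon+O(\varepsilon^2).$$
By a union bound, the complementary event has probability at most $p_1^{-1}\sum_i\int_0^{\varepsilon M_i}h_i$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain
$$d-k\le\sum_i\frac{p_{0,i}\,p_{2,i}}{p_1^2}.$$
By (7), each term is at most $1$, and hence at most its own square root. ∎

#### 7.4.2. From the inequality to the error

Polar coordinates for a planar Gaussian give $w_i=b_iv_i$. Here $v_i$ is standard exponential, and $b_i=2\cos^2\Theta_i$ with $\Theta_i$ an independent uniform angle. In particular, $\mathbb Eb_i=1$ and $\mathbb Eb_i^2=3/2$. Let $\nu$ be the common law of the independent pairs $(\lambda_i,b_i)$.

Apply Lemma 7.3 to $\boldsymbol A=\boldsymbol A_{\boldsymbol y}$, and integrate against $\mathrm d\boldsymbol y\,\mathrm d\nu^{\otimes d}$. By Lemma 7.1, $p_1$ integrates to $1$. By symmetry in $i$,
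$$\iint\sqrt{p_{0,d}\,p_{2,d}}\;\mathrm d\boldsymbol y\,\mathrm d\nu^{\otimes d}\ge1-k/d.\tag{8}$$

Integrate out the first $d-1$ pairs, and write $(\lambda,b)$ for the last one:
$$q_0(\boldsymbol y)=\int p_{0,d}\,\mathrm d\nu^{\otimes(d-1)},\qquad q_2(\boldsymbol y,\lambda,b)=\int p_{2,d}\,\mathrm d\nu^{\otimes(d-1)}.$$
The function $q_0$ does not depend on $(\lambda,b)$. By Lemma 7.1 with $n=d-1$, it is the probability density of the answers when the last eigenvalue is removed. The function $q_2$ has total integral $\mathbb Ev_d=1$. The Cauchy–Schwarz inequality and (8) therefore give
$$\iint(\sqrt{q_0}-\sqrt{q_2})^2\,\mathrm d\boldsymbol y\,\mathrm d\nu\le2k/d.\tag{9}$$

Let $q(\boldsymbol y,\lambda)=\mathbb E_b[b\,q_2(\boldsymbol y,\lambda,b)]$. By symmetry and Lemma 7.1,
$$\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\mathbb E\big[b_dv_dP_{\boldsymbol y}(\lambda_d)^2\big]=\iint P_{\boldsymbol y}(\lambda)^2q(\boldsymbol y,\lambda)\,\mathrm d\mu(\lambda)\,\mathrm d\boldsymbol y.\tag{10}$$
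Since $\mathbb Eb=1$, Jensen's inequality gives $\sqrt q\ge\mathbb E_b[b\sqrt{q_2}]$. By Cauchy–Schwarz,
$$(\sqrt{q_0}-\sqrt q)_+^2\le\tfrac32\,\mathbb E_b(\sqrt{q_0}-\sqrt{q_2})^2.\tag{11}$$

Define $S_{\boldsymbol y}=\{\lambda:q(\boldsymbol y,\lambda)<(1-\zeta)^2q_0(\boldsymbol y)\}$. On this set, the left side of (11) is at least $\zeta^2q_0$. Combining this with (9) gives
$$\int\mu(S_{\boldsymbol y})\,q_0(\boldsymbol y)\,\mathrm d\boldsymbol y\le\frac{3k}{\zeta^2d}.$$
By Markov's inequality, $\mu(S_{\boldsymbol y})\le3k/(\zeta^3d)$ with $q_0$-probability at least $1-\zeta$. For each such $\boldsymbol y$, the inner integral in (10) is at least
$$(1-\zeta)^2\,q_0(\boldsymbol y)\,\mathcal K_t\big(\mu,3k/(\zeta^3d)\big).$$
Integrating over these $\boldsymbol y$ proves the theorem. ∎

**Proof of Corollary 3.4.** If $\mu(S)\le24k/d$, then $m(S)\le\delta$. Hence $\mathcal K_t(\mu,24k/d)\ge\alpha\,\mathcal K_t(m,\delta)$. Apply Theorem 3.3 and (3). ∎

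## 8. Conclusion and future work

With a Gaussian initial error and a positive joint eigenvalue density, the average-case optimality of Polyak's rate extends from predetermined methods to all span methods with fewer than $d$ inner products, and it fails at $d$. For independent eigenvalues, an inner product is worth at most a constant number of eigenvalues, in the sense of Theorem 3.3.

Three questions remain open. We do not know whether the logarithm in Theorem 3.2 can be removed. The optimal rate for $d\le k<2d$ is undetermined. Finally, Theorem 3.3 uses independence, and it would be useful to have an analogue for rigid spectra such as those of large Wishart matrices.

## A. Proof of Theorem 4.1

**Lower bound.** Let $\delta=24k/d$ and $\Lambda=(a\delta)^{-a}$. Taking $c$ small ensures $\Lambda\ge4e$. The density of $\mu$ is $a^{-1}\lambda^{-1-1/a}$, so $\mathrm d\lambda/\lambda\le\mathrm d\mu/\delta$ on $[1,\Lambda]$. A set of $\mu$-measure at most $\delta$ therefore has logarithmic length at most $1$ in this interval.

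Apply Theorem 3.3, then Lemma 6.1 on $[1,\Lambda]$ with $\gamma=1$ and $\beta=1+1/a$:
$$\mathcal E_t(k)\ge\frac\pi{8a}(4e)^{-1/a}\rho(\Lambda/e)^{2t+1}.$$
Since $\rho(x)\ge e^{-3/\sqrt x}$ for $x\ge4$, this is at least $c_1\exp(-C_1t(k/d)^{a/2})$, with $c_1,C_1>0$ depending only on $a$. The claim follows for $\varepsilon\le\min\{c_1^2,1/2\}$.

**Upper bound.** Set
$$n=\lfloor(k-1)/2\rfloor,\qquad\Lambda=(2d/n)^a,\qquad r=\lceil\sqrt\Lambda\rceil,\qquad s=\lceil\sqrt\Lambda\log(1/\varepsilon)\rceil .$$
Let $T_r$ be the Chebyshev polynomial of the first kind, and let $Q_s\in\mathcal P_s$ be the Chebyshev residual polynomial for $[1,\Lambda]$. Define
$$G(\lambda)=\frac{\Lambda\big(1-T_r(1-2\lambda/\Lambda)\big)}{2r^2\lambda}\;Q_s(\lambda).$$
Then $G\in\mathcal P_{r+s-1}$, and on $[1,\Lambda]$ we have $|\lambda G(\lambda)|\le2e^{-2s/\sqrt\Lambda}\le2\varepsilon^2$.

Starting from $\boldsymbol x^\star+G(\boldsymbol H)\boldsymbol e_0$, run $n$ steps of the conjugate residual method. This uses $2n$ inner products and minimizes $\|\boldsymbol HP(\boldsymbol H)G(\boldsymbol H)\boldsymbol e_0\|$ over $P\in\mathcal P_n$. Use one more inner product to compute the final squared gradient norm. Return the final point if this is at most $\varepsilon/2$, and return $\boldsymbol x_0$ otherwise. In total, the method uses at most $n+r+s$ gradients and $k$ inner products.

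Since $\boldsymbol H\succeq\boldsymbol I$, an accepted point has squared error at most $\varepsilon/2$. The number of eigenvalues above $\Lambda$ is binomial with mean $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}$. Otherwise, $P=\prod_{\lambda_i>\Lambda}(1-\lambda/\lambda_i)$ belongs to $\mathcal P_n$ and is bounded by $1$ on $[1,\Lambda]$. The final gradient then has norm at most $2\varepsilon^2\|\boldsymbol e_0\|$. Using $\mathbb E\|\boldsymbol e_0\|^4\le3$, the expected squared error is at most
$$\frac\varepsilon2+e^{-n/6}+\mathbb E\Big[\|\boldsymbol e_0\|^2\,\mathbf 1\{8\varepsilon^3\|\boldsymbol e_0\|^2>1\}\Big]\le\frac\varepsilon2+e^{-n/6}+24\varepsilon^3 .$$
This is at most $\varepsilon$ when $\varepsilon\le1/10$ and $k\ge C\log(1/\varepsilon)$. Finally, $n+r+s=O\big(k+(d/k)^{a/2}\log(1/\varepsilon)\big)$. ∎
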